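# A Geodesic Limit of the Local MM Memory Gradient Method for Large Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what the local Majorization-Minimization (MM) memory gradient algorithm does when its exterior penalty parameter $\gamma$ tends to infinity. We consider a smooth strongly convex cost under linear inequalities, near a strictly complementary solution with orthonormal active normals. We assume that the curvature of the majorant strictly exceeds the Hessian along the active face, and that the excess commutes with the projector onto that face. For a small initial gradient with a generic direction, and without restart, we prove that the path of the iterates converges to one exact line search followed by a complete geodesic of a level set of the cost in the face. Reducing the gradient norm by a large fixed factor then takes $\Theta(\gamma)$ iterations, however small the excess. Without the commutation assumption, we obtain a geodesic arc and an $\Omega(\sqrt\gamma)$ bound under an open condition on the data.

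**Keywords** exterior penalty method · Majorization-Minimization · memory gradient · ill-conditioning · geodesic flow · adiabatic invariant

## 1 Introduction

Constraints in image recovery are often handled by minimizing $F_\gamma=F+\gamma R$, where $F$ is the cost, $R$ penalizes infeasibility and $\gamma$ is large. MM subspace algorithms [2] suit such problems, since each iteration only minimizes a quadratic majorant along a few directions. The usual choice is the memory gradient subspace [9], spanned by the gradient and the previous step.

A global majorant carries a curvature of order $\gamma$ for every constraint, violated or not. Following a heuristic from [14], Chouzenoux, Martin and Pesquet [3] designed a convergent *local* variant in which satisfied constraints are dropped from the majorant. Its purpose is to remove the ill-conditioning due to $\gamma$, and there is a good reason to expect that it does. Under bound constraints, the Hessian of $F_\gamma$ has two clusters of eigenvalues of bounded width. Such spectra are favorable to conjugate gradients, which have long been combined with penalties for this reason [8].

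Let us review what is known. The rate analysis in [4] places MM subspace methods between gradient and half-quadratic iterations. For the memory gradient subspace, it only guarantees $O(\gamma)$ iterations per digit. Conjugate gradients started with a wrong direction generally converge only linearly [5,11], and the Fletcher–Reeves method can jam in short steps almost orthogonal to the gradient [12]. Worst-case limitations of nonlinear conjugate gradients are established in [6]. The closest lower bound is due to Kuruzov, Dorofeev and Gasnikov [7]. For each large condition number, they build a function and a starting point for which exact minimization over the memory gradient subspace reduces to gradient descent. These results do not describe the behavior of the algorithm on a given problem from a typical starting point.

We therefore ask: *for a fixed constrained problem, what curve do the iterates trace as $\gamma\to+\infty$?* Under the assumptions of Section 2, and for a small generic initial gradient, the answer is that they stop descending. During $O(\log\gamma)$ iterations, they perform one line search in the active face. They then turn around the solution along a geodesic of the level set they have reached, with steps of order $\gamma^{-1/2}$ (Theorem 2). The $O(\gamma)$ bound is thus attained for a large fixed reduction of the gradient (Corollary 1). This holds for every cost and every majorant satisfying the assumptions, and includes half-quadratic restoration under positivity constraints.

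The cause is the excess curvature of the majorant. The first long step stops short of the minimum on its line, so its direction is reused, with a length that decreases geometrically. Meanwhile, the normal component of the gradient oscillates, as in the two-cycles of steepest descent [1], and limits the gradient stepsize to $O(1/\gamma)$. The memory then settles at the length for which the gradient step supplies only the centripetal acceleration needed to stay on the level set.

The main difficulty is to show that this regime lasts. We construct a quantity that is monotone up to errors of order $1/\gamma$ per iteration. The use of adiabatic invariants for stiff constraining potentials is classical in mechanics [13], and discrete systems related to geodesics on quadrics are studied in [10]. To our knowledge, a geodesic limit has not been identified before for a memory gradient method.

Section 2 states the problem and Section 3 the algorithm. Section 4 treats the transient phase. Section 5 treats the slow phase and contains the main theorems. Examples are given in Section 6.

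## 2 Considered optimization problem

### 2.1 Notation

We write $a\cdot b$ for the scalar product of $\mathbb R^N$ and $a\wedge b$ for the exterior product. Recall Lagrange's identity
$$\|a\|^2\|b\|^2=(a\cdot b)^2+\|a\wedge b\|^2 .$$
If $a\ne0$, then $b$ is a continuous function of $(a,\,a\cdot b,\,a\wedge b)$. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants.

### 2.2 Optimization problem

Let $n_1,\dots,n_r$ be unit vectors. We minimize $F$ over the nonempty set $C=\{x\mid n_i\cdot x\le b_i,\ 1\le i\le r\}$ by means of
$$F_\gamma(x)=F(x)+\frac\gamma2\sum_{i=1}^r\max(0,\,n_i\cdot x-b_i)^2 .$$

**Assumption 1.**

(i) $F$ is differentiable and $\mu$-strongly convex. For every $x$, there is a symmetric matrix $A(x)\preceq L\,\mathrm{Id}$ such that $F(x+s)\le F(x)+\nabla F(x)\cdot s+\frac12s\cdot A(x)s$ for all $s$.

(ii) At the solution $x^*$, with active set $\mathbf I^*$, the vectors $(n_i)_{i\in\mathbf I^*}$ are orthonormal and $\nabla F(x^*)=-\sum_{i\in\mathbf I^*}\lambda_in_i$ with all $\lambda_i>0$.

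(iii) Near $x^*$, $F$ is $\mathcal C^4$ and $A$ is Lipschitz. The *gap* $E(x)=A(x)-\nabla^2F(x)$ is, at $x^*$, positive definite on $\ker P$, where $P=\sum_{i\in\mathbf I^*}n_in_i^\top$.

Note that (i) implies $A(x)\succeq\mu\,\mathrm{Id}$. We set
$$Q=\mathrm{Id}-P,\qquad H=\nabla^2F(x^*),\qquad A_*=A(x^*),\qquad E_*=E(x^*),$$
and we call $\mathcal F=x^*+\ker P$ the active face. Our strongest conclusions also require the following.

**Assumption 2.** $E(x)P=PE(x)$ for every $x$ near $x^*$.

This holds for bound constraints when the gap is diagonal, and for any constraints when the gap is a multiple of the identity. The Hessian itself need not commute with $P$.

## 3 Local MM memory gradient algorithm

### 3.1 Description of the algorithm

We study [3, Algorithm 2] with the memory gradient subspace and without stopping test. Let $\mathcal S_0=\mathrm{Span}\{\nabla F_\gamma(x_0)\}$ and $\mathcal S_k=\mathrm{Span}\{\nabla F_\gamma(x_k),\,x_k-x_{k-1}\}$ for $k\ge1$. Iteration $k$ starts with the set $\mathbf I$ of constraints violated by $x_k$, and minimizes
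$$\nabla F_\gamma(x_k)\cdot s+\frac12\,s\cdot\Big(A(x_k)+\gamma\sum_{i\in\mathbf I}n_in_i^\top\Big)s$$
over $s\in\mathcal S_k$. If $x_k+s$ violates constraints outside $\mathbf I$, they are added to $\mathbf I$ and the computation is repeated. Otherwise $x_{k+1}=x_k+s$.

Penalty methods measure accuracy by the gradient, so we parametrize the starting point in the same way. Given $w\in\mathbb R^N$ and $\rho\in(0,1]$, the point $x_0$ is the unique solution of
$$\nabla F_\gamma(x_0)=\rho w .\tag{1}$$

### 3.2 Reduction to a smooth recursion

Let $f(x)=F(x)+\frac\gamma2\|P(x-x^*)\|^2$ and $f^*=\min f$.

**Lemma 1.** *Suppose that Assumption 1 holds. There is $r_0>0$ such that, for large $\gamma$, every $x$ with $\|\nabla f(x)\|\le r_0$ satisfies*
$$x-x^*=O(\|\nabla f(x)\|+\gamma^{-1/2}),\qquad P(x-x^*)=O(1/\gamma).$$
*Such a point violates the constraints in $\mathbf I^*$ and strictly satisfies the others. In particular, $F_\gamma=f$ near $x$.*

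*Proof.* Since $\nabla F(x^*)\in\operatorname{ran}P$, strong convexity gives
$$\mu\|x-x^*\|^2+\gamma\|P(x-x^*)\|^2\le\|\nabla f(x)\|\,\|x-x^*\|+\|\nabla F(x^*)\|\,\|P(x-x^*)\|.$$
This yields the first estimate, so inactive constraints remain strictly satisfied. For $i\in\mathbf I^*$, the number $\gamma\,n_i\cdot(x-x^*)=n_i\cdot(\nabla f(x)-\nabla F(x))$ is then close to $\lambda_i>0$. ∎

Consider the recursion in which $s_k=x_{k+1}-x_k$ minimizes
$$g_k\cdot s+\tfrac12s\cdot(A(x_k)+\gamma P)s\quad\text{over }\mathrm{Span}\{g_k,s_{k-1}\},\qquad g_k=\nabla f(x_k),\quad s_{-1}=0 .\tag{2}$$
By Lemma 1, it coincides with the algorithm as long as its gradients have norm at most $r_0$. The first curvature trial is then always accepted.

We now rescale: we translate $x^*$ to the origin and replace $F$ by $\rho^{-2}F(\rho\,\cdot)$ and $A$ by $A(\rho\,\cdot)$. Recursion (2) keeps its form, and $g_0=w$. The constants $\mu$ and $L$ are unchanged. The bounds on the third and fourth derivatives of $F$, and the Lipschitz constant of $A$, do not increase.

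Put $h=\gamma^{-1/2}$. From now on, implicit constants depend on the data, on $w$ and on the a priori bounds in force, but never on $k$, $h$ or $\rho$. Statements hold for $h$ and $\rho$ small enough in terms of the same quantities.

We will prove that the rescaled gradients are bounded, which justifies the reduction for small $\rho$. Since $\|s_k\|\le\|g_k\|/\mu$, a bound on $g_k$ also implies that $\nabla^2F$ and $A$ are within $O(\rho+h)$ of $H$ and $A_*$ on $[x_k,x_{k+1}]$.

### 3.3 Basic identities

Define
$$p_k=Qg_k,\quad q_k=Pg_k,\quad \sigma_k=\|s_k\|,\quad z_k=\gamma Ps_k,\quad W_k=q_k\wedge q_{k+1},$$
$$A_k=A(x_k),\qquad H_k=\int_0^1\nabla^2F(x_k+ts_k)\,dt,\qquad E_k=A_k-H_k .$$
Then $y_k:=g_{k+1}-g_k=H_ks_k+z_k$. Majorization along $-p_k$ and strong convexity give
$$\frac{\|p_k\|^2}{2L}\le f(x_k)-f^*\le\frac{\|p_k\|^2}{2\mu}+\frac{h^2\|q_k\|^2}{2}.\tag{3}$$
The optimality condition for (2) reads
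$$g_k+A_ks_k+z_k=g_{k+1}+E_ks_k\ \perp\ g_k,\ s_{k-1},\ s_k .\tag{4}$$
In particular,
$$q_k\cdot q_{k+1}=-p_k\cdot p_{k+1}-g_k\cdot E_ks_k,\qquad s_k\cdot g_{k+1}=-s_k\cdot E_ks_k .\tag{5}$$
For $k\ge1$, write
$$s_k=\beta_ks_{k-1}-h^2\alpha_kg_k,\qquad\text{so that}\qquad z_k=\beta_kz_{k-1}-\alpha_kq_k .\tag{6}$$
With the shorthand $s=s_{k-1}$ and $z=z_{k-1}$, (4) and (5) yield
$$\begin{aligned}(\|q_k\|^2+h^2g_k\cdot A_kg_k)\,\alpha_k-(q_k\cdot z+g_k\cdot A_ks)\,\beta_k&=\|g_k\|^2,\\-h^2(q_k\cdot z+g_k\cdot A_ks)\,\alpha_k+(s\cdot A_ks+h^2\|z\|^2)\,\beta_k&=s\cdot E_{k-1}s .\end{aligned}\tag{7}$$
Finally, (6) gives $y_k=\beta_ky_{k-1}+\beta_k(H_k-H_{k-1})s_{k-1}-h^2\alpha_kH_kg_k-\alpha_kq_k$. Since $W_k=q_k\wedge Py_k$ and $W_{k-1}=q_k\wedge Py_{k-1}$, we get
$$W_k=\beta_kW_{k-1}+q_k\wedge P\big(\beta_k(H_k-H_{k-1})s_{k-1}-h^2\alpha_kH_kg_k\big).\tag{8}$$

## 4 Analysis of the transient phase

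### 4.1 Assumptions on the initial gradient

Let $p=Qw$ and $q=Pw$.

**Definition 1.** The vector $w$ is *generic* if $p\wedge QHp\ne0$ and $q\wedge PHq\neq0$.

Suppose that neither of the two diagonal blocks of $H$, on $\ker P$ and on $\operatorname{ran}P$, is a multiple of the identity. This requires both spaces to have dimension at least two. Then every $w$ outside a finite union of proper subspaces is generic.

For a generic $w$, set
$$\bar t=\frac{\|p\|^2}{p\cdot A_*p},\qquad\theta=\frac{p\cdot E_*p}{p\cdot A_*p}\in(0,1),\qquad\bar q_1=-\frac{\|p\|^2}{\|q\|^2}\,q,\qquad \overline W=\bar t\,\bar q_1\wedge PHq\ne0 .$$
Starting from $\bar p_1=p$, define for $k\ge1$
$$\begin{gathered}\bar s_k=-\bar t\,\theta^{k-1}p,\qquad\bar p_{k+1}=\bar p_k+QH\bar s_k,\\ \bar q_k\cdot\bar q_{k+1}=-\bar p_k\cdot\bar p_{k+1}-(\bar p_k+\bar q_k)\cdot E_*\bar s_k,\qquad\bar q_k\wedge\bar q_{k+1}=\theta^{k-1}\overline W .\end{gathered}\tag{9}$$
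By induction, these relations determine nonzero vectors $\bar q_k$ in the plane spanned by $q$ and $PHq$. They do not involve $\gamma$ or $\rho$.

**Definition 2.** A generic $w$ is *regular* if $(\bar q_k)_{k\ge1}$ is bounded.

**Lemma 2.** *Suppose that Assumption 1 holds.*

*(i) If $w$ is generic and $PE_*p=0$, then $w$ is regular. In particular, under Assumption 2 every generic $w$ is regular.*

*(ii) If $w$ is regular, then $\|\bar p_k\|\asymp1$ and $\|\bar q_k\|\asymp1$.*

*(iii) Regularity is preserved under small perturbations of $(H,A_*,w)$.*

*Proof.* The vectors $\bar p_k$, and their limit $\bar p_\infty=p-\frac{\|p\|^2}{p\cdot Hp}QHp$, are nonzero because $p\wedge QHp\neq0$. By (9),
$$\bar q_k\cdot\bar q_{k+1}=-\|\bar p_\infty\|^2+O\big(\theta^k(1+\|\bar q_k\|)\big),$$
and the term in $\|\bar q_k\|$ is absent if $PE_*p=0$. In cases (i) and (ii), Lagrange's identity thus shows that $\bar\phi_k=\log(\|\bar q_k\|^2\|\bar q_{k+1}\|^2)$ converges geometrically. As
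$$\bar\phi_k-\bar\phi_{k-1}=\log\|\bar q_{k+1}\|^2-\log\|\bar q_{k-1}\|^2,$$
the sequence $(\log\|\bar q_k\|)_k$ is bounded.

For (iii), take $B>2\sup_k\|\bar q_k\|$. For $K$ large and all nearby data, we have $\sum_{j=K+1}^k|\bar\phi_j-\bar\phi_{j-1}|\le\log2$ whenever $\|\bar q_j\|\le B$ for $j\le k$. By continuity, nearby data satisfy $\|\bar q_j\|<B/2$ for $j\le K+1$. The bound $\|\bar q_k\|\le B$ follows by induction. ∎

### 4.2 Entrance into the slow regime

**Lemma 3.** *Suppose that Assumption 1 holds and that $w$ is regular. There is a constant $B_0$ such that, for small $h$ and $\rho$, some index $k_1\le B_0\log(1/h)$ satisfies:*

*(i) $B_0^{-1}\le\|p_k\|,\|q_k\|\le B_0$ and $\|z_k\|\le B_0$ for $k\le k_1$;*

*(ii) $B_0^{-1}h\le\sigma_{k_1}\le B_0h$, $\ \sigma_0\le B_0h^2$, and $\sum_{k\le k_1}\sigma_k\le B_0$;*

*(iii) $s_k/\sigma_k=-p/\|p\|+O(h)$ for $1\le k\le k_1$.*

*Proof.* All limits are taken as $(h,\rho)\to(0,0)$.

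*Step 1: the first two iterations.* We have $s_0=-h^2\alpha_0w$ with $\alpha_0=\|w\|^2/(\|q\|^2+h^2w\cdot A_0w)$. Hence $g_1=w-\alpha_0n$, where $n=q+h^2H_0w$, and $g_1\to p+\bar q_1$.

The next subspace is spanned by $w-n=p-h^2H_0w$ and $n$. Write $s_1=-t(w-n)+h^2\zeta n$, so that $z_1=tPH_0w+\zeta Pn$. Condition (4) is a linear system for $(t,\zeta)$. Its coefficients converge to those of the invertible system
$$t\,p\cdot A_*p=\|p\|^2,\qquad t\,q\cdot(Hw-A_*p)+\zeta\|q\|^2=-q\cdot\bar q_1 .$$
Thus $t\to\bar t$, $\zeta$ converges, $s_1\to\bar s_1$, and $s_1/\sigma_1=-p/\|p\|+O(h^2)$. The vector $q_2=q_1+z_1+PH_1s_1$ converges to $\bar t\,PHq$ plus a multiple of $q$. Therefore $W_1\to\overline W$, and (5) gives $g_2\to\bar p_2+\bar q_2$.

*Step 2: one long step.* By Lemma 2, choose $B_1$ such that $2/B_1\le\|\bar p_k\|,\|\bar q_k\|\le B_1/2$ for all $k\geq 1$. Let $k\ge2$, and suppose that
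$$B_1^{-1}\le\|p_j\|,\|q_j\|\le B_1\tag{10}$$
for $j\in\{k-1,k\}$. Then $s=s_{k-1}$ and $z_{k-1}=y_{k-1}-H_{k-1}s$ are bounded, and the determinant of (7) is $\|q_k\|^2s\cdot A_ks+O(h^2)$.

Suppose also that $\sigma_{k-1}\ge\Gamma h$, where $\Gamma\ge1$ is large in terms of $B_1$. Cramer's rule gives
$$\alpha_k=O(1),\qquad\beta_k=\frac{s\cdot E_{k-1}s}{s\cdot A_ks}+O\Big(\frac{h^2}{\sigma_{k-1}^2}\Big).\tag{11}$$
Here $\|Ps\|/\|s\|=O(h)$. On $\ker P$, the quotient of the quadratic forms $E_*$ and $A_*=H+E_*$ ranges over a compact subset of $(0,1)$. After increasing $\Gamma$, we obtain $\vartheta\in(0,1)$ such that
$$1-\vartheta\le\beta_k\le\vartheta,\qquad1-\vartheta\le\sigma_k/\sigma_{k-1}\le\vartheta,\qquad\|W_k\|\le\vartheta\|W_{k-1}\|+O(\sigma_{k-1}^2).\tag{12}$$
The last inequality follows from (8).

*Step 3: a fixed number of iterations.* We claim that $g_k\to\bar p_k+\bar q_k$, $s_{k-1}\to\bar s_{k-1}$ and $W_{k-1}\to\theta^{k-2}\overline W$ for each fixed $k\ge2$. Step 1 is the case $k=2$. If the claim holds up to $k$, then (11) gives $\beta_k\to\theta$ and $s_k\to\bar s_k$, hence $p_{k+1}\to\bar p_{k+1}$. Relations (5) and (8) then converge to (9), which identifies the limit of $q_{k+1}$.

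*Step 4: the remaining iterations.* Fix a large $K$. For small $h$ and $\rho$, Step 3 shows that (10) holds for $1\le j\le K+1$ with a margin of a factor $3/2$. It also shows that $\sigma_j\ge\Gamma h$ for $1\le j\le K$, and that $\sigma_K+\|W_K\|=O(\theta^K)$ with a constant independent of $K$.

Let $k_1$ be the first index after $K$ with $\sigma_{k_1}<\Gamma h$. Suppose that (10) holds up to an index $k$ with $K<k\le k_1$. By (12),
$$\sum_{j=K}^k(\sigma_j+\|W_j\|)=O(\theta^K),\qquad\text{and hence}\qquad p_{k+1}=p_K+O(\theta^K).$$
By (5) and Lagrange's identity, for $K\le j\le k$,
$$\phi_j:=\log(\|q_j\|^2\|q_{j+1}\|^2)=\log\|p_j\|^4+O(\sigma_j+\|W_j\|).$$
So $\sum_{j=K+1}^k|\phi_j-\phi_{j-1}|=O(\theta^K)$. Consequently, $\|q_{k+1}\|$ is within a factor $1+O(\theta^K)$ of either $\|q_K\|$ or $\|q_{K+1}\|$. The constants do not depend on $K$, so (10) holds at $k+1$ if $K$ was chosen large enough.

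Thus (10) holds up to $k_1+1$, and (12) holds for $2\le k\le k_1$. This proves (i), (ii) and the bound on $k_1$. Finally, (6) gives $s_k/\sigma_k-s_{k-1}/\sigma_{k-1}=O(h^2/\sigma_k)$. These terms sum to $O(h^2/\sigma_{k_1})=O(h)$, which proves (iii). ∎

## 5 Analysis of the slow phase

### 5.1 Balanced iterations

Introduce
$$u_k=\frac{\sigma_k}h,\qquad\tau_k=\frac{Qs_k}{\sigma_k},\qquad\kappa_k=\tau_k\cdot H_k\tau_k,\qquad v_k=\frac{s_k\cdot y_k}{h\sigma_k},\qquad m_k=\frac{\|W_k\|}{u_k},\qquad d_k=\beta_k-1 .$$

**Definition 3.** An index $k$ is *$B$-balanced* if $B^{-1}\le\|p_k\|,u_k\le B$ and $\|q_k\|,\|z_k\|\le B$.

Let $k$ be such an index. Then $s_k/\sigma_k=\tau_k+O(h)$, $\|\tau_k\|=1+O(h^2)$, and $p_{k+1}=p_k+O(h)$. By (5) and the expression of $y_k$,
$$q_k\cdot q_{k+1}=-\|p_k\|^2+O(h),\qquad z_k=q_{k+1}-q_k+O(h).\tag{13}$$
It follows that $\|q_k\|\asymp1$, $\|q_{k+1}\|\asymp1$, and
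$$\|z_k\|^2=\|q_k\|^2+\|q_{k+1}\|^2+2\|p_k\|^2+O(h),\qquad u_kv_k=u_k^2\kappa_k+\|z_k\|^2+O(h).\tag{14}$$
By majorization and convexity, $f(x_k)-f(x_{k+1})$ lies between $-\frac12g_k\cdot s_k$ and $-g_k\cdot s_k$. Moreover, $-g_k\cdot s_k=s_k\cdot A_ks_k+h^2\|z_k\|^2$. Hence
$$f(x_k)-f(x_{k+1})\asymp-g_k\cdot s_k\asymp h^2 .\tag{15}$$

**Lemma 4.** *Suppose that Assumption 1 holds and that $k-1$ is $B$-balanced. Then $\alpha_k\asymp1$, $\beta_k\asymp1$, and $k$ is $B'$-balanced for a constant $B'$ depending only on $B$. In addition,*
$$u_k=\beta_ku_{k-1}+O(h^2),\qquad m_k=m_{k-1}+O(h^2),\tag{16}$$
$$\tau_k=\tau_{k-1}-h\alpha_kp_k/u_k+O(h^2),\tag{17}$$
$$\alpha_k\|q_k\|^2=(1+\beta_k)\|g_k\|^2+O(h).\tag{18}$$

*Proof.* Put $u=u_{k-1}$, $\tau=\tau_{k-1}$, $z=z_{k-1}$, and $e_k=\tau\cdot E_{k-1}\tau$. We have $e_k\asymp1$ by Assumption 1(iii). Divide the second equation of (7) by $h^2$. Up to errors $O(h)$ in the coefficients, the system becomes
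$$\begin{pmatrix}\|q_k\|^2&-q_k\cdot z\\-q_k\cdot z&u^2\tau\cdot A_k\tau+\|z\|^2\end{pmatrix}\begin{pmatrix}\alpha_k\\\beta_k\end{pmatrix}=\begin{pmatrix}\|g_k\|^2\\u^2e_k\end{pmatrix}.$$
The determinant is at least $\mu u^2\|\tau\|^2\|q_k\|^2$, and $q_k\cdot z=\|g_k\|^2+O(h)$ by (13). Cramer's rule gives $\alpha_k\asymp1$ and $\beta_k\asymp1$. The first row is (18).

Since $g_k\cdot s_{k-1}=O(h^2)$ by (5), relation (6) gives $\sigma_k^2=\beta_k^2\sigma_{k-1}^2+O(h^4)$. This proves the first part of (16), and then (17). The second part of (16) follows from (8), because $H_k-H_{k-1}=O(h)$. Finally, $z_k$ is bounded by (6). ∎

### 5.2 An almost monotone quantity

At a balanced index, define $J_k>0$ by
$$J_k^2=\|p_k\|^2\kappa_k+2h\,\pi_k\|q_{k+1}\|^2/u_k,\qquad\pi_k=p_k\cdot H_k\tau_k .$$
The leading term is Joachimsthal's classical first integral of the geodesic flow on a quadric. The second term removes an oscillation of period two.

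For $v>0$, $J>0$ and $m\in\mathbb R$, let
$$\Psi(v,J,m)=\max_{t\in\mathbb R}\Big\{\frac{vt-2\sqrt{J^2+m^2t^2}}{J}-t^2\Big\},\qquad\Psi_k=\Psi(v_k,J_k,m_k).\tag{19}$$
Set $\chi=h^2$ if Assumption 2 holds, and $\chi=h$ otherwise.

**Proposition 1.** *Suppose that Assumption 1 holds. For every $B$, there are $c_B\in(0,1]$ and $M_B>0$ such that, if $k-1$ is $B$-balanced, then*
$$\Psi_{k+1}+c_Bd_{k+1}^2\le\Psi_k+c_Bd_k^2+M_B\,\chi .$$

The proof is deferred to the appendix.

### 5.3 Main results

The following statements are expressed in the original, unscaled variables. Let $N_\gamma=\gamma$ if Assumption 2 holds, and $N_\gamma=\sqrt\gamma$ otherwise.

**Theorem 1.** *Suppose that Assumption 1 holds and that $w$ is regular. There are positive constants $\rho_0,\gamma_0,c,M$ such that, for all $\rho\in(0,\rho_0]$ and $\gamma\ge\gamma_0$, the iterates started from (1) satisfy:*

*(i) for $k\le cN_\gamma$,*
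$$\|\nabla F_\gamma(x_k)\|\ge c\rho,\qquad F_\gamma(x_k)-\min F_\gamma\ge c\rho^2;$$

*(ii) for $M\log\gamma\le k\le cN_\gamma$,*
$$\frac{c\rho}{\sqrt\gamma}\le\|x_{k+1}-x_k\|\le\frac{M\rho}{\sqrt\gamma},\qquad\frac{c\rho^2}\gamma\le F_\gamma(x_k)-F_\gamma(x_{k+1})\le\frac{M\rho^2}\gamma .$$

*Proof.* We work in the rescaled variables. By Lemma 3, $k_1$ is $B_0$-balanced. Let $k_2=k_1+1$. By Lemma 4 and (3), there is $M_0$, depending only on $B_0$, such that
$$\Psi_{k_2}+d_{k_2}^2\le M_0,\qquad m_{k_2}\le M_0,\qquad2/M_0\le f(x_{k_2})-f^*\le M_0 .$$
Consider the conditions
$$\Psi_k\le M_0+1,\qquad m_k\le M_0+1,\qquad1/M_0\le f(x_k)-f^*\le M_0 .\tag{20}$$
We claim that there is $B\ge B_0$, depending only on $M_0$ and $B_0$, with the following property: a $B'$-balanced index satisfying (20) is $B$-balanced, provided $h$ is small in terms of $B'$.

Indeed, (3) bounds $\|p_k\|$ above and below in terms of $M_0$. Since $\mu/2\le\kappa_k\le2L$, the same holds for $J_k$. Taking $t=1$ in (19) then bounds $v_k$ from above in terms of $M_0$. By (14),
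$$u_kv_k\ge\tfrac\mu2u_k^2+\|q_k\|^2+\|p_k\|^2 .$$
This bounds $u_k$ above and below, and then bounds $\|q_k\|$. The bound on $\|z_k\|$ follows from (14). The claim is proved.

Suppose now that $k_1,\dots,k$ are $B$-balanced and that $k\le c/\chi$. By Lemma 4, $k+1$ is $B'$-balanced, where $B'$ depends only on $B$. Sum the inequality of Proposition 1, the second relation in (16), and (15), starting from $k_2$. If $c$ is small in terms of $B$, we find that (20) holds at $k+1$. So $k+1$ is $B$-balanced.

By induction, every index between $k_1$ and $c/\chi$ is $B$-balanced. Together with Lemma 3, this bounds all gradients up to that time, so (2) coincides with the algorithm. Items (i) and (ii) follow from Definition 3, Lemma 3(i), (3) and (15), after undoing the scaling. ∎

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $w$ is generic. Let $\eta\in(0,c)$, $\rho\le\rho_0$ and $\gamma\ge\gamma_0$. The first index $K$ with $\|\nabla F_\gamma(x_K)\|\le\eta\rho$ satisfies*
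$$c\gamma\le K\le\frac{(L+r\gamma)\|w\|^2}{\mu\eta^2}.$$

*Proof.* The lower bound follows from Lemma 2(i) and Theorem 1. For the upper bound, we argue as in [3, Lemma 2]. The accepted local majorant lies below the global one, whose curvature is at most $L+r\gamma$, and the subspace contains the gradient. Each iteration therefore decreases $F_\gamma$ by at least $\|\nabla F_\gamma(x_k)\|^2/(2(L+r\gamma))$. The initial value exceeds the minimum by at most $\rho^2\|w\|^2/(2\mu)$. ∎

We now describe the limit curve. Fix $\rho$, and let $x^\circ\in\mathcal F$ be the point at which $Q\nabla F(x^\circ)=\rho p$. Let $\ell^\circ>0$ minimize $\ell\mapsto F(x^\circ-\ell p/\|p\|)$, and let $x^\sharp$ be the corresponding point. The vector $p$ is tangent at $x^\sharp$ to the compact hypersurface
$$\Sigma=\{x\in\mathcal F\mid F(x)=F(x^\sharp)\}$$
of $\mathcal F$. Define $X(\ell)=x^\circ-\ell p/\|p\|$ for $0\le\ell\le\ell^\circ$. For $\ell\ge\ell^\circ$, let $X$ be the unit-speed geodesic of $\Sigma$ leaving $x^\sharp$ in the direction $-p/\|p\|$. It is the solution of
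$$X''=-\frac{X'\cdot\nabla^2F(X)X'}{\|Q\nabla F(X)\|^2}\,Q\nabla F(X).\tag{21}$$
Let $X_\gamma$ be the polygonal line through $x_0,x_1,\dots$, parametrized by arclength.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\rho\in(0,\rho_0]$, with $\rho_0$ as in Theorem 1.*

*(i) If Assumption 2 holds and $w$ is generic, then $X_\gamma\to X$ uniformly on every compact subset of $[0,+\infty)$ as $\gamma\to+\infty$.*

*(ii) Without Assumption 2, if $w$ is regular, then $X_\gamma\to X$ uniformly on $[0,\ell^\circ+\ell_1]$ for some $\ell_1>0$.*

*Proof.* Since $\rho$ is fixed, we may work in the rescaled variables. By Lemma 1, the iterates under consideration are bounded and lie within $O(h^2)$ of $\mathcal F$. As $p_k=Q\nabla F(x_k)$, strong convexity gives $x_0\to x^\circ$.

Let $\ell_\gamma=\sum_{k\le k_1}\sigma_k$, which is bounded. By Lemma 3,
$$X_\gamma(\ell)=x_0-\ell p/\|p\|+O(h)\qquad(0\le\ell\le\ell_\gamma).$$
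By (5), $g_{k_1+1}\cdot s_{k_1}/\sigma_{k_1}=O(h)$, and hence $p\cdot\nabla F(x_{k_1+1})\to0$. Strict convexity on the line gives $\ell_\gamma\to\ell^\circ$.

The balanced iterations that follow cover a length at least of order $h/\chi$. This tends to infinity in case (i), and is bounded below in case (ii). On the $k$-th edge, set $T_\gamma=\tau_k$ and $\nu_\gamma=\alpha_k/u_k^2$. Then $X_\gamma'=T_\gamma+O(h)$, and $\nu_\gamma$ is bounded. Summing (17) gives
$$T_\gamma(\ell)=-\frac p{\|p\|}-\int_{\ell_\gamma}^\ell\nu_\gamma\,Q\nabla F(X_\gamma)+O\big(h(1+\ell)\big).$$
From any sequence $\gamma\to+\infty$, extract a subsequence along which $X_\gamma$ converges locally uniformly to some $Z$, and $\nu_\gamma$ converges weakly-$*$ to some bounded $\nu$. Then $T_\gamma\to Z'$ pointwise. Moreover,
$$Z(\ell^\circ)=x^\sharp,\qquad Z'(\ell^\circ)=-p/\|p\|,\qquad Z''=-\nu\,Q\nabla F(Z)\quad\text{a.e. for }\ell\ge\ell^\circ .$$
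By (15), $p_k\cdot\tau_k=O(h)$, so that $Q\nabla F(Z)\cdot Z'=0$. Also, $\|Q\nabla F(Z)\|\ge1/B$. Differentiating the orthogonality relation identifies $\nu$ with the quotient in (21).

Thus $Z$ solves (21), whose right-hand side is locally Lipschitz. By uniqueness, $Z=X$, and the whole family converges. ∎

## 6 Examples

### 6.1 Restoration under a positivity constraint

Let $\mathsf K$ be an injective observation matrix, and let $\lambda,\delta>0$. Consider the minimization over $[0,+\infty)^N$ of
$$F(x)=\tfrac12\|\mathsf Kx-y\|^2+\lambda\sum_{n=1}^N\sqrt{\delta+\xi_n^2},\qquad x=(\xi_n)_{1\le n\le N}.$$
The usual half-quadratic curvature, also used for this regularizer in [3], gives
$$A(x)=\mathsf K^\top\mathsf K+\mathrm{Diag}\Big(\frac{\lambda}{\sqrt{\delta+\xi_n^2}}\Big),\qquad E(x)=\mathrm{Diag}\Big(\frac{\lambda\,\xi_n^2}{(\delta+\xi_n^2)^{3/2}}\Big).$$
The gap is diagonal, and it is positive on the free pixels. Assumptions 1 and 2 therefore hold under strict complementarity.

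Suppose that the Hessian blocks of the free pixels and of the saturated pixels are not multiples of the identity. Then Corollary 1 and Theorem 2(i) apply to almost every direction $w$.

### 6.2 Effect of an elastic term

Let $F$ be a strongly convex quadratic satisfying Assumption 1(ii), and take $A=H+\epsilon\,\mathrm{Id}$. Let $w$ be generic and $\rho\sqrt\gamma$ small, so that the whole sublevel set of $x_0$ lies in the region of Lemma 1.

- If $\epsilon=0$, the algorithm is the linear conjugate gradient method. It terminates within $N$ iterations for all large $\gamma$.
- If $\epsilon>0$ is fixed, Corollary 1 shows that it needs $\Theta(\gamma)$ iterations, with constants depending on $\epsilon$.
- If $\epsilon>0$ and the subspace is replaced by $\mathbb R^N$, the error $f-f^*$ contracts by a factor $1-\mu/L$ at each iteration. This follows from $A+\gamma P\preceq(L/\mu)(H+\gamma P)$.

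The slowdown is thus produced by the combination of a strict gap with the memory gradient subspace. It is absent when either one is removed.

**Remark 1.** Our results concern a single run of the inner algorithm with a large $\gamma$. In the experiments of [3], the memory is reset at each update of $\gamma$, and the tolerance is tightened slowly. Those experiments also involve constraints that are not polyhedral. They are not contradicted by our theorems.

## 7 Conclusion

Under Assumptions 1 and 2, and from a small generic initial gradient, the large-penalty limit of the local MM memory gradient algorithm is a line search followed by a geodesic flow on a level set. In this setting the local majorant does not remove the ill-conditioning, and the iteration count remains linear in $\gamma$.

When the gap couples the face with its normal space, we have proved less: an initial geodesic arc and an $\Omega(\sqrt\gamma)$ bound. Both rely on the regularity condition of Definition 2, which is open and holds for weak coupling, but which we have not shown to hold almost everywhere. The sharp complexity in that case remains to be determined, as does the behavior for curved or non-orthogonal constraints.

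## Appendix: proof of Proposition 1

By Lemma 4, the indices $k$ and $k+1$ are balanced. Steps 1 and 2 below therefore apply to both of them.

*Step 1: variation of $v_k$.* Let $\Delta_k=s_k\cdot y_k$ and $\Xi=s_{k-1}\cdot y_k$. By (4), (6) and $E_k-E_{k-1}=O(h)$,
$$\Xi=s_{k-1}\cdot E_{k-1}s_{k-1}-s_{k-1}\cdot E_ks_k=-h^2u_{k-1}^2e_kd_k+O(h^3).\tag{22}$$
Take the scalar product of (6) with $y_k$ and with $y_{k-1}$, and use (4). This gives the exact identities
$$\Delta_k=\beta_k\Xi+h^2\alpha_k\big(\|g_k\|^2+g_k\cdot E_ks_k\big),\tag{23}$$
$$s_k\cdot y_{k-1}=\beta_k\Delta_{k-1}-h^2\alpha_k\big(\|g_k\|^2+g_{k-1}\cdot E_{k-1}s_{k-1}\big).$$
By symmetry of the Hessians, $\Xi-s_k\cdot y_{k-1}=s_{k-1}\cdot(H_k-H_{k-1})s_k$. Adding the two identities yields
$$\Delta_k=\beta_k\Delta_{k-1}+d_k\Xi+s_{k-1}\cdot(H_k-H_{k-1})s_k+h^2\alpha_k\big(g_k\cdot E_ks_k-g_{k-1}\cdot E_{k-1}s_{k-1}\big).\tag{24}$$
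The last parenthesis is always $O(h)$. Under Assumption 2, we have $E_k=E(x_k)+O(h)$ and $q_k\cdot E(x_k)s_k=q_k\cdot E(x_k)Ps_k=O(h^2)$. Hence
$$g_k\cdot E_ks_k=p_k\cdot E(x_k)s_k+O(h^2),$$
and the parenthesis is $O(h|d_k|+h^2)$ by (6). This is the only place where Assumption 2 enters the proposition.

Put $\omega_k=\tau_{k-1}\cdot(H_k-H_{k-1})\tau_{k-1}=O(h)$. Divide (24) by $h\sigma_k$, and use (16), (17) and (22):
$$v_k-v_{k-1}=u_{k-1}\omega_k-\Lambda_k+O(h|d_k|+\chi),\qquad\Lambda_k=\frac{u_{k-1}e_k}{\beta_k}\,d_k^2\asymp d_k^2 .\tag{25}$$
We also record that (22), (23) and (18) imply
$$u_kv_k=\alpha_k\|g_k\|^2+O(|d_k|+h)=\frac{2\|g_k\|^4}{\|q_k\|^2}+O(|d_k|+h).\tag{26}$$

*Step 2: variation of $J_k$.* From $p_k-p_{k-1}=QH_{k-1}s_{k-1}$ and (17),
$$\|p_k\|^2-\|p_{k-1}\|^2=2hu_{k-1}\pi_{k-1}+O(h^2),\qquad\kappa_k-\kappa_{k-1}=\omega_k-\frac{2h\alpha_k\pi_k}{u_k}+O(h^2).$$
Since $\pi_k-\pi_{k-1}=O(h)$ and $u_k-u_{k-1}=O(|d_k|+h^2)$,
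$$\|p_k\|^2\kappa_k-\|p_{k-1}\|^2\kappa_{k-1}=\|p_k\|^2\omega_k+\frac{2h\pi_k}{u_k}\big(u_k^2\kappa_k-\alpha_k\|p_k\|^2\big)+O(h|d_k|+h^2).$$
By (14), (26) and (18), the following equalities hold up to errors $O(|d_k|+h)$:
$$u_k^2\kappa_k-\alpha_k\|p_k\|^2=\alpha_k\|q_k\|^2-\|z_k\|^2=2\|g_k\|^2-\|z_k\|^2=\|q_k\|^2-\|q_{k+1}\|^2 .$$
This term cancels against the variation of the correction in $J_k^2$. Therefore
$$J_k^2-J_{k-1}^2=\|p_k\|^2\omega_k+O(h|d_k|+h^2).$$
In particular, $J_k-J_{k-1}=O(h)$. With $\hat u_k=u_kJ_k/\|p_k\|^2$, relation (25) becomes
$$v_k-v_{k-1}=2\hat u_{k-1}(J_k-J_{k-1})-\Lambda_k+O(h|d_k|+\chi).\tag{27}$$

*Step 3: identification of $\hat u_k$.* Let $\delta_k=|d_k|+|d_{k+1}|+h$. By (16) and (25), $u_{k+1}v_{k+1}=u_kv_k+O(\delta_k)$. Hence (26) gives
$$u_kv_k=2\|g_j\|^4/\|q_j\|^2+O(\delta_k)\qquad\text{for both }j=k\text{ and }j=k+1 .$$
For the same two indices, (13) gives $|q_j\cdot z_k|=\|g_j\|^2+O(h)$ and $q_j\wedge z_k=W_k+O(h)$. By Lagrange's identity,
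$$\|z_k\|^2=(\|g_j\|^4+\|W_k\|^2)/\|q_j\|^2+O(h).$$
Combining the last two displays with (14), we get
$$u_kv_k=2u_k^2\kappa_k+2\|W_k\|^2/\|q_j\|^2+O(\delta_k),\qquad j\in\{k,k+1\}.$$
This relation remains true if $\|q_j\|^2$ is replaced by any number between $\|q_k\|^2$ and $\|q_{k+1}\|^2$. We choose
$$\|q_k\|\,\|q_{k+1}\|=\sqrt{\|p_k\|^4+\|W_k\|^2}+O(h).$$
Substituting $\|W_k\|=m_ku_k$ and $\|p_k\|^2\kappa_k=J_k^2+O(h)$, we obtain
$$v_k=G(\hat u_k;J_k,m_k)+O(\delta_k),\qquad G(t;J,m)=2Jt+\frac{2m^2t}{\sqrt{J^2+m^2t^2}} .$$
The maximizer $U=U(v,J,m)$ in (19) is the unique solution of $G(U;J,m)=v$. It is positive, and it is smooth because $\partial_tG\ge2J$. Thus
$$\hat u_k=U(v_k,J_k,m_k)+O(\delta_k).\tag{28}$$

*Step 4: conclusion.* The function $\Psi$ is smooth. Differentiating (19) at its maximizer gives
$$\partial_v\Psi=U/J>0,\qquad\partial_J\Psi=-2U\,\partial_v\Psi .\tag{29}$$
All the arguments below lie in a compact subset of the domain of $\Psi$ that depends only on $B$. So, for some $c_B\in(0,1]$,
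$$\Psi_{k+1}\le\Psi(v_{k+1}+\Lambda_{k+1},J_{k+1},m_{k+1})-2c_Bd_{k+1}^2 .$$
By (16) and (27), the argument on the right differs from $(v_k,J_k,m_k)$ by $O(h)$, and by $O(h^2)$ in its last component. Taylor's formula, with (27), (29) and (28), gives
$$\begin{aligned}\Psi(v_{k+1}+\Lambda_{k+1},J_{k+1},m_{k+1})-\Psi_k&=2\,\partial_v\Psi\,(\hat u_k-U)(J_{k+1}-J_k)+O(h\delta_k+\chi)\\&=O(h\delta_k+\chi),\end{aligned}$$
where $\partial_v\Psi$ and $U$ are evaluated at $(v_k,J_k,m_k)$. By Young's inequality, the last term is at most $c_B(d_k^2+d_{k+1}^2)+M_B\chi$ for a suitable $M_B$. The proposition follows. ∎
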